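# Monotone Lipschitz extension from the feasible set of a variational inequality in Hilbert space: a criterion for bounded sets with interior and a counterexample without interior

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tseng-type and half-space methods for variational inequalities evaluate the operator outside the feasible set, and are often analysed for operators that are monotone and Lipschitz on the whole Hilbert space. We ask when an operator given only on the feasible set has such an extension. For a bounded closed convex set with nonempty interior, we prove that an extension exists if and only if the operator is Lipschitz and satisfies an explicit inequality on convex combinations. The resulting Lipschitz bound is independent of the dimension, and for a ball it is optimal up to an absolute factor. The interior cannot be dispensed with: every infinite-dimensional Hilbert space contains a compact convex set carrying a Lipschitz operator that satisfies the inequality but has no monotone Lipschitz extension. We apply the criterion to the Lagrangian operator of a smooth convex constraint.

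**Keywords:** variational inequality, monotone operator, Lipschitz extension, firmly nonexpansive mapping, graphs of large girth

**MSC 2020:** 47H05, 47H09, 47J20, 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:C\to H$, the variational inequality problem asks for $x^\dagger\in C$ with
$$\langle Ax^\dagger,y-x^\dagger\rangle\ge0\quad\text{for all }y\in C.\tag{1}$$
Only the values of $A$ on $C$ enter this problem.

Korpelevich's method [1] evaluates $A$ only on $C$, at the price of two projections per step. Several cheaper methods leave $C$. Examples are the subgradient extragradient method [2] and Tseng's method [3],
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).\tag{2}$$

Alakoya, Jolaoso and Mewomo [4] combined (2) with inertia, viscosity and a self-adaptive step size. Their second algorithm treats $C=\{h\le0\}$ and, like Fukushima's method [5], projects only onto a half-space:
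$$y_n=P_{C_n}(w_n-\lambda_nAw_n),\qquad C_n=\{x:h(w_n)+\langle\xi_n,x-w_n\rangle\le0\},\quad\xi_n\in\partial h(w_n).\tag{3}$$
Both evaluation points $w_n,y_n$ may now be infeasible. Accordingly, [4] assumes that $A$ is monotone and Lipschitz on all of $H$, although its infinite-dimensional test problem specifies the operator only on the unit ball of $L^2$. Other half-space methods add a correction step to make the evaluation point feasible [6].

This raises the question of which problems (1) the global hypothesis covers. *Which operators on $C$ are restrictions of monotone Lipschitz operators on $H$?*

Each property can be preserved separately, by the theorems of Kirszbraun and Valentine [7,8] and of Minty [9]. Bauschke and Wang [10] gave explicit versions of these extensions, and cocoercive operators also extend [11, Proposition 2]. However, Ryu, Taylor, Bergeling and Giselsson [11, Proposition 3] showed with three points that monotonicity and Lipschitz continuity cannot always be preserved together. We know of no published criterion for convex domains.

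The condition we study is that, for some $\kappa>0$ and every finite convex combination $\bar x=\sum_it_ix_i$ of points of $C$,
$$\Big\|\sum_it_iAx_i-A\bar x\Big\|^2\le\kappa\sum_it_i\langle Ax_i-A\bar x,x_i-\bar x\rangle.\tag{4}$$
It is necessary for the existence of an extension. We prove two theorems about its sufficiency.

- If $C$ lies between concentric balls of radii $r$ and $R$, every $L$-Lipschitz operator satisfying (4) has a monotone extension with Lipschitz constant $O\big((R/r)^3(L+\kappa)\big)$, in every dimension (Theorem 3.5).
- In infinite dimensions this can fail for a compact convex set: a Lipschitz operator satisfying (4) may have no monotone Lipschitz extension at all (Theorem 3.10).

The first proof starts from the extension of [10]. We show that (4) gives it a surplus of monotonicity, which allows dilated copies of it to be glued together. We then average resolvents, an operation known to inherit regularity from a single summand [12].

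The second proof exploits the fact that (4) tests one scale at a time, whereas an extension must control all scales together. It borrows homology covers from [13,14], Maurey's sampling argument [15], and Ball's use of reversible Markov chains in extension problems [16]. No convergence result of [4] is used.

## 2 Preliminaries

Random vectors take finitely many values unless they are called Gaussian. We write $\operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle$. Thus (4) says that
$$\|\mathbb EAX-A(\mathbb EX)\|^2\le\kappa\operatorname{Cov}(X,AX)$$
for all $X$ with values in $C$. Taking two points shows that (4) implies monotonicity. For independent pairs $(X,Y)$ and $(X',Y')$,
$$\mathbb E\langle X-X',Y-Y'\rangle=\langle\mathbb EX-\mathbb EX',\mathbb EY-\mathbb EY'\rangle+\operatorname{Cov}(X,Y)+\operatorname{Cov}(X',Y').\tag{5}$$

**Definition 2.1.** For a mapping $F$, put
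$$Q_F(z,z')=\langle Fz-Fz',(z-Fz)-(z'-Fz')\rangle.$$
We call $F$ *firmly nonexpansive* if $Q_F\ge0$, or equivalently if $2F-I$ is nonexpansive. We call it *$\mu$-strongly monotone* if $\langle Fz-Fz',z-z'\rangle\ge\mu\|z-z'\|^2$.

**Lemma 2.2.** [10,17]

1. *A firmly nonexpansive mapping from a subset of $H$ into $H$ has a firmly nonexpansive extension to $H$.*
2. *A Lipschitz, $\mu$-strongly monotone mapping $H\to H$ with $\mu>0$ is bijective.*
3. *If $\psi$ is proper, convex and lower semicontinuous on a Hilbert space, then $(I+\partial\psi)^{-1}$ is everywhere defined, single-valued and nonexpansive.*

The next lemma is a form of the transportation argument for enlargements of monotone operators [18].

**Lemma 2.3.** *A monotone $K$-Lipschitz operator $A:H\to H$ satisfies (4) with $\kappa=4K$.*

*Proof.* Let $\bar x=\mathbb EX$, $\beta=\mathbb EAX-A\bar x$ and $z=\bar x+\beta/(2K)$. By monotonicity and (5),
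$$0\le\langle Az-\mathbb EAX,z-\bar x\rangle+\operatorname{Cov}(X,AX)\le-\frac{\|\beta\|^2}{4K}+\operatorname{Cov}(X,AX).\qquad\square$$

Let $W$ be a finite set with symmetric weights $0\le c'_{ij}\le c_{ij}$. For Hilbert-valued functions on $W$, let $(f,f')$ be the average of $\langle f(i),f'(i)\rangle$, and put
$$\mathcal Lf(i)=\sum_jc_{ij}(f(i)-f(j)),\qquad[f]^2=\frac1{2|W|}\sum_{i,j}c'_{ij}\|f(i)-f(j)\|^2.$$
Then $[\cdot]$ is a seminorm and $[f]^2\le(\mathcal Lf,f)$. Hence, for $\eta>0$,
$$[(\mathcal L+\eta)^{-1}f]\le\eta^{-1/2}\max_i\|f(i)\|.\tag{6}$$
Write $P=\eta(\mathcal L+\eta)^{-1}$.

**Lemma 2.4.** *Let $A:H\to H$ be monotone and $K$-Lipschitz, let $x:W\to H$, and let $a=A\circ x$. Then*
$$[Pa]\le K[Px]+2\sqrt{K\eta\,(x-Px,a)}.$$

*Proof.* By scaling, assume $K=1$. By Lemma 2.2(2) there is $z:W\to H$ with $z+Az=Px+Pa$. Write $z=Px+p$, so that $Az=Pa-p$. Monotonicity gives
$$0\le(\mathcal Lz,Az)+\eta(z-x,Az-a)=\eta(x-Px,a)-(\mathcal Lp,p)-\eta(p,p).$$
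The terms linear in $p$ cancel because $\mathcal LP=\eta(I-P)$. Thus $[p]^2\le\eta(x-Px,a)$. Finally,
$$[Pa]\le[Az]+[p]\le[z]+[p]\le[Px]+2[p].\qquad\square$$

**Lemma 2.5.** (cf. [13,14]) *A finite connected graph of girth greater than $g$ has a finite connected covering graph with a metric $d$ on its vertices such that:*

1. *$d$ equals the graph distance whenever either of them is at most $g$;*
2. *for each $t\in(0,1)$ there are linearly independent Euclidean vectors $e(v)$ with $\langle e(v),e(w)\rangle=t^{d(v,w)}$, and each coordinate of $e(v)$ has a nonzero absolute value independent of $v$.*

*Proof.* Fix a base vertex. To each walk from it associate the set $S$ of edges used an odd number of times. This set determines the endpoint of the walk. Take these sets as vertices, with adjacency given by one further step, and put $d(S,S')=|S\triangle S'|$.

Clearly $d$ is at most the graph distance. If $d(S,S')\le g$, then $S\triangle S'$ has no cycle, so by parity it is a path between the two endpoints. This path lifts to one from $S$ to $S'$, which proves (1).

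For (2), take the tensor product over all edges of the vectors $\big(\sqrt{(1+t)/2},\pm\sqrt{(1-t)/2}\big)$, with the sign recording membership in $S$. $\square$

## 3 Main results

We consider the following assumptions.

- **(A1)** $A:C\to H$ is $L$-Lipschitz.
- **(A2)** $A$ satisfies (4) with a constant $\kappa>0$.
- **(A3)** $B(x_0,r)\subset C\subset B(x_0,R)$ for closed balls with $0<r\le R$.

Write $\chi=R/r$. Under these assumptions we build the resolvent of an extension.

**Construction 3.1.**

**Step 0.** Translate so that $x_0=0$ and $A0=0$, and divide $A$ by $K_0=\max\{8\chi L,\kappa\}$. We may then assume $L\le1/(8\chi)$ and $\kappa=1$. The set $D=(I+A)(C)$ is closed, contains $0$ and lies in $B(0,2R)$.

**Step 1.** Let $\psi$ be the function on $H\times H$ whose epigraph is the closed convex hull of
$$\{(p,Ap,t):p\in C,\ t\ge\langle p,Ap\rangle\}.$$
By (A2) and continuity, whenever $\psi(x,a)<\infty$,
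$$x\in C,\qquad\|a-Ax\|^2\le\psi(x,a)-\langle x,a\rangle.\tag{7}$$
In particular, $\psi$ is proper. For $z\in H$, put
$$(x,a)=(I+\partial\psi)^{-1}(z,z),\qquad v=\tfrac12(z-x-a),\qquad Jz=x+v,\qquad s(z)=\|v\|.$$

**Step 2.** Put $\varepsilon=10^{-8}\chi^{-2}$. For integers $i\le0$, let
$$s_i=2^iR,\qquad t_i=\frac{32s_i}r,\qquad\lambda_i=1+t_i,\qquad\lambda_i'=\frac{1-\varepsilon\lambda_i}{1-\varepsilon}.$$
Note that $\varepsilon\lambda_i\le1/2$. Define
$$U_i=\{z:s_i<s(z)<4s_i\},\qquad J_iz=\varepsilon\lambda_iJ(z/\lambda_i)+(1-\varepsilon)\lambda_i'J(z/\lambda_i').$$

The mapping $J$ is the resolvent of the extension in [10]. Assumption (A2) supplies the third property below.

**Lemma 3.2.**

1. *$Q_J(z,z')\ge(s(z)-s(z'))^2$, and $s$ is $\frac12$-Lipschitz.*
2. *$J(p+Ap)=p$ and $s(p+Ap)=0$ for $p\in C$.*
3. *$\operatorname{dist}(z,D)\le4s(z)$.*

*Proof.* By definition, $(a+2v,x+2v)\in\partial\psi(x,a)$ and $z-Jz=a+v$. Write $\Delta$ for differences between the quantities at $z$ and $z'$. Monotonicity of $\partial\psi$ gives
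$$\langle\Delta x,\Delta a\rangle+\langle\Delta v,\Delta x+\Delta a\rangle\ge0.$$
Hence $\|\Delta v\|^2\le Q_J(z,z')\le\frac14\|\Delta z\|^2$, which proves (1).

Since $A$ is monotone, the affine function $(x,a)\mapsto\langle x,Ap\rangle+\langle p,a\rangle-\langle p,Ap\rangle$ lies below $\psi$ and agrees with it at $(p,Ap)$. So $(Ap,p)\in\partial\psi(p,Ap)$, which proves (2).

Testing the subgradient inequality at $(x,Ax)$ gives
$$\psi(x,a)-\langle x,a\rangle\le2\langle v,a-Ax\rangle.$$
By (7), $\|a-Ax\|\le2\|v\|$. Therefore $\|z-x-Ax\|\le4\|v\|$, which proves (3). $\square$

**Lemma 3.3.** *The mapping $J$ is $\frac12$-strongly monotone on $D$. Each $J_i$ is firmly nonexpansive on $H$ and $\frac\varepsilon2$-strongly monotone on $U_i$.*

*Proof.* On $D$ we have
$$\langle\Delta J,\Delta z\rangle\ge\|\Delta J\|^2\ge(1+L)^{-2}\|\Delta z\|^2\ge\tfrac12\|\Delta z\|^2.$$
Each dilate $\lambda J(\cdot/\lambda)$ is firmly nonexpansive, and hence so is $J_i$. It remains to prove that $z/\lambda_i\in D$ for $z\in U_i$.

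By Lemma 3.2(3), there is $p\in C$ with $\|z-p-Ap\|<16s_i=rt_i/2$. By convexity, $C$ contains the ball with centre $p'=p/\lambda_i$ and radius $r'=rt_i/\lambda_i$. Moreover,
$$\|z/\lambda_i-p'-Ap'\|\le\frac{rt_i/2+2LRt_i}{\lambda_i}\le\frac34r'.$$
So the contraction $q\mapsto z/\lambda_i-Aq$ maps that ball into itself. Its fixed point shows that $z/\lambda_i\in D$. $\square$

**Lemma 3.4.** *For $j\in\{0,1,2\}$, the mapping equal to $J$ on $D$ and to $J_i$ on $U_i$ for all $i\equiv j\pmod3$ is firmly nonexpansive.*

*Proof.* For $z\in U_i$, let $\xi$ equal $z/\lambda_i$ with probability $\varepsilon\lambda_i$, and $z/\lambda_i'$ otherwise. Then $\mathbb E\xi=z$ and $\mathbb EJ\xi=J_iz$. Since $\|z\|\le18R$,
$$\mathbb E\|\xi-z\|^2=\Big(\frac\varepsilon{\lambda_i}+\frac{\varepsilon^2}{1-\varepsilon\lambda_i}\Big)t_i^2\|z\|^2\le2\varepsilon t_i^2\|z\|^2\le\frac{s_i^2}{64}.$$
Consequently,
$$\operatorname{Cov}(J\xi,\xi-J\xi)\le s_i^2/256,\qquad\mathbb E|s(\xi)-s(z)|\le s_i/16.$$
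For $z\in D$, put $\xi=z$.

Pairs in the same piece are covered by Lemmas 3.2 and 3.3. So let $z\in U_i$, and let $z'$ lie in $D$ or in $U_l$ with $l\le i-3$. Then $s(z)-s(z')\ge s_i/2$. For independent $\xi,\xi'$ attached to these points, Lemma 3.2(1) gives
$$\mathbb EQ_J(\xi,\xi')\ge\big(\mathbb Es(\xi)-\mathbb Es(\xi')\big)^2\ge\frac9{64}s_i^2.$$
By (5), the value of $Q$ for the glued mapping at $(z,z')$ is at least $\frac9{64}s_i^2-\frac2{256}s_i^2>0$. $\square$

We can now prove the extension theorem.

**Theorem 3.5.** *Assume (A3). An operator $A:C\to H$ has a monotone Lipschitz extension to $H$ if and only if (A1) and (A2) hold for some $L$ and $\kappa$. In that case there is a monotone extension with Lipschitz constant at most*
$$10^{10}\chi^2(\chi L+\kappa).$$
*Conversely, a monotone $K$-Lipschitz extension gives (A1) and (A2) with $L=K$ and $\kappa=4K$.*

*Proof.* The converse is Lemma 2.3. Assume (A1) and (A2), normalized as in Step 0. Extend the mappings of Lemma 3.4 to firmly nonexpansive mappings $F_0,F_1,F_2$ on $H$.

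Let $U_\infty=\{z:\|z\|>4R\}$. For $z\in U_\infty$ and $p\in C$,
$$4\langle z/2-p,z/2-Ap\rangle=\|z-p-Ap\|^2-\|p-Ap\|^2\ge0.$$
So the mapping equal to $J$ on $D$ and to $I/2$ on $U_\infty$ also has a firmly nonexpansive extension $F_3$.

The average $F=\frac14(F_0+F_1+F_2+F_3)$ is firmly nonexpansive and equals $J$ on $D$. Each $F_j$ is monotone. By Lemma 3.3, $F$ is therefore $\frac\varepsilon8$-strongly monotone on $D$, on every $U_i$ and on $U_\infty$. The open sets $U_i$ and $U_\infty$ cover $H\setminus D$, because $s>0$ off $D$, and $s(z)\ge4R$ implies $\|z\|\ge8R$.

Fix $z$ and a unit vector $e$. The continuous function $t\mapsto\langle F(z+te),e\rangle-\varepsilon t/8$ is nondecreasing on the closed set $\{t:z+te\in D\}$ and locally nondecreasing on its complement. Hence it is nondecreasing on $\mathbb R$. Thus $F$ is $\frac\varepsilon8$-strongly monotone on $H$, and it is bijective.

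Put $\widetilde A=F^{-1}-I$. This operator is monotone because $Q_F\ge0$, and it extends $A$ by Lemma 3.2(2). Since $I-F$ is nonexpansive, $\widetilde A=(I-F)F^{-1}$ is $8/\varepsilon$-Lipschitz. Undoing Step 0 gives the constant $8K_0/\varepsilon$, which is within the stated bound. $\square$

We next show that the interior in (A3) is essential. Below, $c$ denotes absolute constants and $c_k$ denotes constants depending only on $k$. Their values may change between occurrences.

**Construction 3.6.**

**Step 0.** Fix an integer $k\ge5$. For $1\le j\le k$, put
$$\theta=k^{-2},\quad\eta=2^{-k},\quad\rho=1-\eta,\quad\eta_j=2^{-j},\quad\rho_j=1-\eta_j,\quad\alpha_j=\sqrt{\theta\eta/\eta_j}.$$
Large integers $m,g,M$ will be chosen later, in this order.

**Step 1.** Take a finite connected graph of girth greater than $g$ whose edges carry labels $\sigma\in\{\pm1\}^k$, with exactly $m$ edges of each label at every vertex. Such graphs exist because the free product of $2^km$ groups of order two is residually finite. Connected finite covers inherit these properties.

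**Step 2.** Pass to the cover of Lemma 2.5. Let $e_j(v)$ be its vectors for $t=\rho_j$, placed in mutually orthogonal spaces with direct sum $E$. For an oriented edge $(v,w)$ with label $\sigma$, put
$$b(v,w)=\sum_j\alpha_j\sigma_j(e_j(w)-e_j(v)).$$
By Lemma 2.5(2), these vectors lie in a lattice $\mathbb L\subset E$.

**Step 3.** Form the cover with vertices $(v,z)$, $z\in\mathbb L/M\mathbb L$, in which $(v,z)$ is joined to $(w,z+b(v,w))$. Take a connected component. It carries a function $Z$ satisfying $Z_w-Z_v=b(v,w)$ modulo $M\mathbb L$ on edges.

By Poisson summation, the function
$$\Theta_M(z)=\frac{\sum_{l\in\mathbb L}e^{-\|z+Ml\|^2/2}}{\sum_{l\in\mathbb L}e^{-\|Ml\|^2/2}}$$
is positive definite on $E/M\mathbb L$. Choose unit vectors $\Psi(z)$ with $\langle\Psi(z),\Psi(z')\rangle=\Theta_M(z-z')$. As $M\to\infty$, $\Theta_M(z)\to e^{-\|z\|^2/2}$ uniformly on bounded subsets of $E$.

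**Step 4.** Apply Lemma 2.5 once more. Call the resulting vertex set $V$ and its metric $d$, and lift all previous functions to $V$. Let $\tau_v$ be the vectors of that lemma for $t=\rho$, and put
$$\phi_v=\tau_v\otimes\Psi(Z_v).$$

Let $H_\tau$ and $H_\phi$ be the spans of these two families. For $\nu\in\mathbb R^V$, write $\tau\nu=\sum\nu_v\tau_v$ and $\phi\nu=\sum\nu_v\phi_v$.

Suppose that two distinct edges lie on a path of length at most $g/2$, with $l$ edges between them. Direct expansion shows that their vectors $b,b'$ satisfy
$$\|b\|^2=2k\theta\eta,\qquad|\langle b,b'\rangle|\le\theta\eta\sum_j\eta_j\rho_j^{\,l}.\tag{8}$$

**Lemma 3.7.** *Fix $\Lambda>0$. Let $g$ be sufficiently large in terms of $k$ and $\Lambda$, and then let $M$ be sufficiently large. Suppose that $y\in H_\tau$ and $\nu\in\mathbb R^V$ satisfy*
$$\|y\|\le\Lambda,\qquad y_v:=\langle y,\tau_v\rangle\le1\ \text{ for all }v,\qquad\|\nu\|_1\le2,\qquad\nu_v\ge0\ \text{ whenever }y_v<1.$$
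*Put $\gamma=\sum_v(1-y_v)\nu_v$ and $\delta=(1+\|y\|)\|\tau\nu\|$. Then*
$$\|\nu\|_1\le c_k(\gamma+\delta),\qquad\|\phi\nu\|^2\le c\theta\gamma+c_k\delta^2.\tag{9}$$
*The constants do not depend on $\Lambda,m,g,M$.*

*Proof.* **Reduction to a forest.** Assume $\ell=\|\nu\|_1>0$. Sample $q$ vertices independently from $|\nu|/\ell$, and give each sample the mass $\ell/q$ with the sign of $\nu$. A variance computation shows that some realization $\nu'$ satisfies
$$\|\tau(\nu-\nu')\|,\ \ \|\phi(\nu-\nu')\|,\ \ \Big|\sum_v(\nu_v-\nu'_v)\Big|\ \le\ \epsilon\ell,\qquad\epsilon=\sqrt{3/q}.\tag{10}$$
It has $\|\nu'\|_1=\ell$ and obeys the same sign condition. The integer $q$ will depend only on $k$ and $\Lambda$.

Choose $T_0$ so that $4q(T+1)\rho^T\le\theta\eta^2$ for all $T\ge T_0$, and require $g\ge4\cdot3^{q^2}T_0$. For some $T=3^iT_0$ with $0\le i\le q^2$, no distance between support points of $\nu'$ lies in $(T,3T]$. Then $d\le T$ is an equivalence relation on the support. In each class choose a root and join it to the other members by geodesics.

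This gives a rooted forest with at most $q(T+1)$ vertices. On each component $d$ is the tree metric, and distinct components are more than $T$ apart. Write $v^*$ for the parent of $v$, and $v\preceq w$ if $w$ is $v$ or a descendant of $v$. On the forest put
$$\xi_v=\tau_v-\rho\tau_{v^*},\qquad\zeta_v=\phi_v-\rho\phi_{v^*},\qquad\beta_v=\sum_{w\succeq v}\rho^{d(v,w)}\nu'_w,$$
omitting the parent terms at roots. Then
$$\nu'_v=\beta_v-\rho\sum_{w^*=v}\beta_w,\qquad\tau\nu'=\sum_v\beta_v\xi_v,\qquad\phi\nu'=\sum_v\beta_v\zeta_v.\tag{11}$$

Both $|\langle\xi_v,\xi_w\rangle|$ and $|\langle\zeta_v,\zeta_w\rangle|$ are at most $4\rho^{d(v,w)}$. Within a component the $\xi_v$ are orthogonal, with squared norms $1$ or $1-\rho^2$. By the choice of $T_0$, their full Gram matrix has spectrum in $[\eta/2,2]$. Hence
$$\|\beta\|_2\le\sqrt{2/\eta}\,\|\tau\nu'\|,\qquad\sum_v\langle y,\xi_v\rangle^2\le2\|y\|^2.\tag{12}$$

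**A mass estimate.** Let $\pi_v=1$ at roots and $\pi_v=\eta$ elsewhere, and put $t=\sum\pi_v|\beta_v|$. By (11), $\sum\nu'_v=\sum\pi_v\beta_v$. Applying this identity also to $|\nu'|$, and using (11) again, we get
$$\eta\|\beta\|_1\le t\le\ell\le2t/\eta.\tag{13}$$

If $y_v=1$, then $\langle y,\xi_v\rangle\ge\eta$. By (12), the forest has at most $2\|y\|^2/\eta^2$ such vertices. At every other vertex $\nu'_v\ge0$, so the negative parts satisfy $\beta_v^-\le\rho\sum_{w^*=v}\beta_w^-$. Summation and the Cauchy–Schwarz inequality give
$$\eta\sum_v\beta_v^-\le\sum_{y_v=1}|\beta_v|\le2\eta^{-3/2}\|y\|\|\tau\nu'\|.$$
Since $t\le\sum\nu'_v+2\sum\beta_v^-$, it follows that
$$t\le\sum_v(1-y_v)\nu'_v+a_k\|y\|\|\tau\nu'\|,\qquad a_k=5\eta^{-5/2}.\tag{14}$$

**An estimate for $\phi\nu'$.** Expand $\|\phi\nu'\|^2=\sum_{v,w}\beta_v\beta_w\langle\zeta_v,\zeta_w\rangle$. Pairs comparable under $\preceq$ contribute at most
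$$8\eta^{-1}\|\beta\|_1\|\beta\|_\infty\le c_kt\|\tau\nu'\|.$$
For pairs in different components, $|\langle\zeta_v,\zeta_w\rangle|\le\theta\eta^2$.

Now let $v,w$ be incomparable vertices in one component, and put $l=d(v^*,w^*)$. Let $p=b(v,v^*)$ and $p'=b(w^*,w)$, and let $z$ be the sum of $b$ along the path from $v^*$ to $w^*$. Then
$$\langle\zeta_v,\zeta_w\rangle=\rho^{l+2}\big(\Theta_M(z+p+p')-\Theta_M(z+p)-\Theta_M(z+p')+\Theta_M(z)\big).$$
At a point $u\in z+[0,1]p+[0,1]p'$, the mixed derivative of $e^{-\|u\|^2/2}$ in the directions $p,p'$ has absolute value at most
$$|\langle p,p'\rangle|+|\langle u,p\rangle\langle u,p'\rangle|.$$
Summing (8) along the path gives $|\langle u,p\rangle|,|\langle u,p'\rangle|\le3k\theta\eta$. Since $k^2\theta=1$, for large $M$ we obtain
$$|\langle\zeta_v,\zeta_w\rangle|\le\theta\eta\sum_j\eta_j\rho_j^{\,l}+10\theta\eta^2.$$

Let $S_j$ be the sum of $|\beta_v\beta_w|\rho_j^{d(v^*,w^*)}$ over these incomparable pairs. By (13), $S_j\le t^2/\eta^2$.

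We also have $S_j\le4/\eta_j^2$. To see this, use $|\beta_v|\le\sum_{x\succeq v}|\nu'_x|$. For fixed $x,x'$, incomparable vertices $v\preceq x$ and $w\preceq x'$ lie on the two branches below the last common ancestor of $x,x'$. The sum of $\rho_j^{d(v^*,w^*)}$ over them is at most $(\sum_{i\ge0}\rho_j^i)^2=\eta_j^{-2}$, and $\ell\le2$.

Because the $\eta_j$ are dyadic,
$$\sum_j\eta\eta_jS_j\le\sum_j\min\Big\{\frac{t^2\eta_j}\eta,\frac{4\eta}{\eta_j}\Big\}\le8t.$$
The point is that this bound does not grow with $k$. Using $t\le2$ in the remaining terms, we conclude that
$$\|\phi\nu'\|^2\le28\theta t+c_kt\|\tau\nu'\|.\tag{15}$$

**Return to $\nu$.** By (10) and (14),
$$t\le\gamma+a_k\delta+2a_k(1+\Lambda)\epsilon\ell.$$
For large $q$, (13) bounds the last term by $t/2$. Thus $t\le2(\gamma+a_k\delta)$, and (13) gives the first inequality in (9).

For large $q$, (10), (13) and (15) also give
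$$\|\phi\nu\|^2\le57\theta t+c_kt\delta\le59\theta t+c_k\delta^2.$$
If $\gamma\ge a_k\delta$, then $t\le4\gamma$ and the second inequality in (9) follows. Otherwise it follows from $\|\phi\nu\|\le\ell\le8a_k\delta/\eta$. $\square$

**Lemma 3.8.** *Let $S=\operatorname{conv}\{\tau_v:v\in V\}$. There is $N\ge1$, depending only on $k$, with the following property. For every $m$, if $g$ and then $M$ are sufficiently large, the set*
$$C_k=NS\times\{0\}\subset H_k:=H_\tau\oplus H_\phi$$
*carries an operator $A_k$ satisfying (A1) with $L=1$ and (A2) with an absolute constant. Moreover, for some $\omega\in[\frac12,1]$,*
$$A_k(N\tau_v,0)=(\theta\tau_v/N,\ \omega\phi_v)\qquad(v\in V).\tag{16}$$

*Proof.* For $x\in S$ and $i\ge0$, put
$$G_i(x)=\min_{\mu\in\mathbb R_+^V}\Big\{\|\mu\|_1+2^{i-1}\|x-\tau\mu\|^2\Big\}\in[0,1].$$
Let $\mu^i(x)$ be the unique minimizer, and let $y^i(x)=2^i(x-\tau\mu^i(x))$. The optimality conditions say that $y^i_v(x)\le1$, with equality on the support of $\mu^i(x)$. Also, $\|\mu^i(x)\|_1\le1$ and $\|y^i(x)\|^2\le2^{i+1}$.

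Testing $G_{i-1}$ at $\mu^i(x)$ gives $G_i(x)-G_{i-1}(x)\ge2^{-i-2}\|y^i(x)\|^2$. Therefore
$$\sum_{i\ge1}2^{-i}\big(1+\|y^i(x)\|^2\big)\le5.\tag{17}$$
The optimality conditions and the identity $x=\tau\mu^i(x)+2^{-i}y^i(x)$ give
$$\langle y^i(x')-y^i(x),x'-x\rangle\ge\sum_v(1-y^i_v(x))\mu^i_v(x')+2^{-i}\|y^i(x')-y^i(x)\|^2.\tag{18}$$

For an integer $n$ to be chosen, define
$$u(x)=\frac1n\sum_{i=1}^ny^i(x),\qquad\Omega(x)=\frac1n\sum_{i=1}^n\phi\mu^i(x).$$
We use Lemma 3.7 with $\Lambda=2^n$.

Let $X$ take values in $S$ and have mean $\bar x$. Put $y=y^i(\bar x)$, $\nu=\mathbb E\mu^i(X)-\mu^i(\bar x)$ and $\Gamma_i=\operatorname{Cov}(X,y^i(X))$. The pair $(y,\nu)$ satisfies the hypotheses of Lemma 3.7, and $\tau\nu=-2^{-i}(\mathbb Ey^i(X)-y)$. Averaging (18) yields
$$\Gamma_i\ge\gamma+2^i\|\tau\nu\|^2.$$
By (9),
$$\|\phi\nu\|^2\le\Big(c\theta+c_k2^{-i}\big(1+\|y^i(\bar x)\|^2\big)\Big)\Gamma_i.$$
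The Cauchy–Schwarz inequality in $i$ and (17) now give
$$\|\mathbb E\Omega(X)-\Omega(\bar x)\|^2\le(c\theta+5c_k/n)\operatorname{Cov}(X,u(X)).\tag{19}$$
Fix $n\ge5c_k/\theta$. This is legitimate because $c_k$ does not depend on $\Lambda$. From (18) we also have
$$\|\mathbb Eu(X)-u(\bar x)\|^2\le2^n\operatorname{Cov}(X,u(X)).\tag{20}$$

By (18), $u$ is $2^n$-Lipschitz. To treat $\Omega$, apply Lemma 3.7 to $y=y^i(x)$ and $\nu=\mu^i(x')-\mu^i(x)$. Here $\gamma\le2\Lambda\|x-x'\|$ by (18), and $\|\tau\nu\|\le\|x-x'\|$ because $\tau\mu^i$ is a proximal mapping. So the first inequality in (9) bounds the Lipschitz constant of $\Omega$ in terms of $k$ alone.

Set
$$A_k(Nx,0)=(\theta u(x)/N,\ \Omega(x)).$$
The covariance of this operator at $(NX,0)$ is $\theta\operatorname{Cov}(X,u(X))$. For $N$ large in terms of $k$, the operator is 1-Lipschitz, and (19) and (20) give (A2) with an absolute constant.

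Finally, the optimality conditions show that $\mu^i(\tau_v)$ is the mass $1-2^{-i}$ at $v$, and $y^i(\tau_v)=\tau_v$. This proves (16). $\square$

**Lemma 3.9.** *Let $k$ be sufficiently large, let $m\ge(Nk)^2/(\theta\eta^2)$, and let $g$ and then $M$ be sufficiently large. Every monotone $K$-Lipschitz extension of $A_k$ to $H_k$ has $K\ge k/1000$.*

*Proof.* Let $W=V\times\{\pm1\}^k$. Write $w\sim_\sigma v$ if $vw$ is an edge with label $\sigma$, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. We use Lemma 2.4 with
$$\mathcal Lf(v,\sigma)=\frac1m\sum_{w\sim_\sigma v}\big(f(v,\sigma)-f(w,\sigma)\big)+\sum_j\frac{\eta_j}2\big(f(v,\sigma)-f(v,\sigma^j)\big).$$
The weights $c'$ are those of the second sum. We regard $\tau$ and $\phi$ as functions on $W$ that do not depend on $\sigma$.

As $w$ ranges over the neighbours of $v$, the vectors $\tau_w-\rho\tau_v$ are orthogonal and have norm at most one. The same holds for $e_j(w)-\rho_je_j(v)$. In particular, $\|\mathcal L\tau-\eta\tau\|\le m^{-1/2}$ pointwise. Since $[\tau]=0$, (6) gives
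$$[P\tau]\le(m\eta)^{-1/2}\le\frac{\sqrt{\theta\eta}}{Nk}.\tag{21}$$

To estimate $[P\phi]$ from below, put
$$z(v,\sigma)=Z_v-\frac12\sum_j\alpha_j\sigma_je_j(v),\qquad f(v,\sigma)=\tau_v\otimes\Psi(z(v,\sigma)).$$
We claim that, pointwise,
$$\|\mathcal Lf-\eta f\|<2\eta\sqrt\theta,\qquad\|f-\phi\|<\sqrt\theta,\qquad\|f(v,\sigma^j)-f(v,\sigma)\|^2>\frac{\alpha_j^2}2.\tag{22}$$

These strict inequalities involve only finitely many values of $\Theta_M$, at points of $E$ that do not depend on $M$. It therefore suffices to check them for the limiting kernel $e^{-\|z\|^2/2}$. That kernel is realized by $\Psi(z)=e^{\mathrm i\langle G,z\rangle}\in L^2$, with $G$ a standard Gaussian vector and $L^2$ regarded as a real space. This mapping is 1-Lipschitz and satisfies
$$\|\Psi(z+p)-\Psi(z)-\Psi'(z)p\|\le\|p\|^2.$$

Reversing $\sigma_j$ changes $z$ by $\alpha_j\sigma_je_j(v)$. The last two inequalities in (22) thus follow from $\sum_j\alpha_j^2<2\theta$ and $2(1-e^{-\alpha_j^2/2})>\alpha_j^2/2$.

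A step to $w\sim_\sigma v$ changes $z$ by $b(v,w)/2$. Up to an error of norm $m^{-1/2}$, the vector $\eta f-\mathcal Lf$ equals
$$\tau_v\otimes\Big\{\frac\rho m\sum_{w\sim_\sigma v}\big(\Psi(z+\tfrac12b(v,w))-\Psi(z)\big)+\sum_j\frac{\eta_j}2\big(\Psi(z+\alpha_j\sigma_je_j(v))-\Psi(z)\big)\Big\}.$$
Let $p=\frac12\sum_j\eta_j\alpha_j\sigma_je_j(v)$, so that $\|p\|\le\sqrt\theta/2$. The mean of $b(v,w)/2$ is $-p$, up to an error $m^{-1/2}$. Hence the linear terms sum to $\eta\Psi'(z)p$, up to the same error. By (8), the quadratic remainders total at most $k\theta\eta=\eta\sqrt\theta$. Therefore
$$\|\mathcal Lf-\eta f\|\le\tfrac32\eta\sqrt\theta+2m^{-1/2}<2\eta\sqrt\theta,$$
which proves (22).

By (22), $(\mathcal L+\eta)f-2\eta\phi$ has norm at most $4\eta\sqrt\theta$ everywhere, and
$$[f]^2\ge\sum_j\frac{\eta_j\alpha_j^2}8=\frac{k\theta\eta}8.$$
Here all $k$ scales contribute. From (6) we obtain
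$$2[P\phi]\ge\big(\sqrt{k/8}-4\big)\sqrt{\theta\eta}.\tag{23}$$

Now apply Lemma 2.4 to the extension and to $x=(N\tau,0)$. By (16), $[Pa]\ge\frac12[P\phi]$ and $(x-Px,a)=\theta(\tau-P\tau,\tau)\le\theta$. With (21) and (23), this gives
$$\tfrac14\big(\sqrt{k/8}-4\big)\le K/k+2\sqrt K.$$
For large $k$, it follows that $K\ge k/1000$. $\square$

**Theorem 3.10.** *In every infinite-dimensional Hilbert space $H$ there are a compact convex set $C$ and an operator $A:C\to H$ that satisfies (A1) and (A2) but has no monotone Lipschitz extension to $H$.*

*Proof.* For all large $k$, take $(H_k,C_k,A_k)$ from Lemmas 3.8 and 3.9. Embed the finite-dimensional spaces $H_k$ in $H$ as mutually orthogonal subspaces. Choose $r_k>0$ with
$$\sum_kr_k^2\max_{x\in C_k}\big(\|x\|^2+\|A_kx\|^2\big)<\infty.$$
The set $C=\{\sum_kr_kx_k:x_k\in C_k\}$ is compact and convex. Define $A(\sum_kr_kx_k)=\sum_kr_kA_kx_k$. Summing the inequalities for the individual $A_k$ proves (A1) and (A2).

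Suppose that $A$ has a monotone $K$-Lipschitz extension. Fix all components other than the $k$th at those of a point of $C$, project the values onto $H_k$, and rescale. This gives a monotone $K$-Lipschitz extension of $A_k$. Hence $K\ge k/1000$ for all large $k$, which is impossible. $\square$

**Remark 3.11.** Let $C=\{h\le0\}$ be bounded, with $h$ convex and continuous. Slater's condition implies (A3), so Theorem 3.5 decides whether the global hypothesis of [4] can be met. The set in Theorem 3.10 also has this form, with $h=\operatorname{dist}(\cdot,C)^2$. Thus Slater's condition cannot be omitted from this conclusion, even when $h$ has a Lipschitz gradient.

## 4 Examples

**Problem 1 (Lagrangian operators).** Let $B\subset H$ be a closed ball, let $F:H\to H$ be monotone and Lipschitz, and let $h:H\to\mathbb R$ be convex with an $L_h$-Lipschitz gradient. Introducing a multiplier for the constraint $h\le0$ leads to the monotone Lipschitz operator
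$$A(x,\lambda)=\big(Fx+\lambda\nabla h(x),\,-h(x)\big),\qquad(x,\lambda)\in B\times[0,1].$$
It has a monotone Lipschitz extension to $H\times\mathbb R$ if and only if, for some $\kappa'$ and all $X$ with values in $B$,
$$\big(\mathbb Eh(X)-h(\mathbb EX)\big)^2\le\kappa'\operatorname{Cov}(X,FX).\tag{24}$$

Necessity follows from (4) with $\lambda=0$. For sufficiency, let $(X,\lambda)$ be random with mean $(\bar x,\bar\lambda)$, and put $\Delta=h(\bar x)-h(X)-\langle\nabla h(X),\bar x-X\rangle$. The covariance in (4) is the sum of three nonnegative terms,
$$\operatorname{Cov}(X,FX)+\mathbb E(\lambda\Delta)+\bar\lambda\big(\mathbb Eh(X)-h(\bar x)\big).$$
Lemma 2.3 controls $\mathbb EFX-F\bar x$. The standard inequality $\|\nabla h(X)-\nabla h(\bar x)\|^2\le2L_h\Delta$ gives
$$\|\mathbb E\lambda\nabla h(X)-\bar\lambda\nabla h(\bar x)\|^2\le2L_h\mathbb E(\lambda\Delta).$$
Condition (24) controls the last component, so Theorem 3.5 applies.

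If $F$ is linear and skew-adjoint, the right side of (24) vanishes. An extension then exists only when $h$ is affine on $B$.

**Problem 2 (regularization).** Take $H=\mathbb R$, $F=0$ and $h(x)=x^2-1$ in Problem 1. Then $A(x,\lambda)=(2\lambda x,1-x^2)$ on $[-1,1]\times[0,1]$ has no monotone Lipschitz extension.

For $\epsilon>0$, the operator $A+\epsilon I$ satisfies (4) with $\kappa=L^2/\epsilon$, where $L$ is the Lipschitz constant of $A$. So it does extend. However, Lemma 2.3 at the points $(\pm1,0)$ with equal weights shows that every monotone extension has Lipschitz constant at least $1/(4\epsilon)$. Regularization therefore restores the global hypothesis only with a constant that diverges as $\epsilon\to0$.

## 5 Conclusion

On a bounded closed convex set with nonempty interior, in any Hilbert space, Lipschitz continuity and inequality (4) characterize the operators that have a monotone Lipschitz extension. In infinite dimensions the same conditions can be insufficient on a compact convex set. The extension theorem is an existence result and does not supply an inexpensive formula for evaluating the extension. We have not determined the best dependence on $R/r$, and unbounded sets with nonempty interior are not covered.
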